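# Stable methods for finding antiderivatives of cyclically monotone operators exist only in dimensions one and two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every cyclically monotone operator has a convex antiderivative. For finite graphs, Bauschke, Lucet and Wang showed how to select one compatibly with Fenchel conjugation. We determine when a selection can be stable.

Consider finite cyclically monotone operators on $\mathbb R^d$ with domain and range in the unit ball and with no bound on the number of points. Move the graph by $\delta$ in the Hausdorff distance. For the best possible method, the worst-case change of the antiderivative on the unit ball is of order $\delta$ if $d=1$, of order $1/\log^2(1/\delta)$ if $d=2$, and of order $1$ if $d\ge3$. One primal-dual symmetric method attains all three rates.

In the plane, the Fitzpatrick functions of order $n$ of these operators converge uniformly at the sharp rate $1/\log^2 n$. For the quadratic cost and arbitrary marginals in the unit disc, the set of Kantorovich potentials has the sharp modulus of continuity $1/\log^2(1/\delta)$ with respect to the $\infty$-Wasserstein distance. Neither statement survives, with any rate, when $d\ge3$.

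**Mathematics Subject Classification:** Primary 47H05; Secondary 26B25, 49K40, 49Q22.

**Keywords:** Antiderivative, cyclically monotone operator, Fitzpatrick function, Kantorovich potential, modulus of continuity, proximal average, Sard's theorem.

## 1 Introduction

Let $X=\mathbb R^d$, with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$, and closed unit ball $\mathbb B$. An operator $A\colon X\rightrightarrows X$ is *cyclically monotone* if

$$\sum_{i=1}^n\langle a_{i+1}-a_i,a_i^*\rangle\le0\tag{1}$$

whenever $(a_1,a_1^*),\dots,(a_n,a_n^*)$ belong to its graph $\operatorname{gra}A$ and $a_{n+1}:=a_1$. Write $\Gamma$ for the proper lower semicontinuous convex functions on $X$. By a theorem of Rockafellar [15], every such operator has an *antiderivative*, that is, a function $f\in\Gamma$ with $\operatorname{gra}A\subseteq\operatorname{gra}\partial f$. A finite graph has many antiderivatives; the extremal ones are described in [2, 10].

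Let $\mathcal A$ be the set of cyclically monotone operators with finite nonempty graph. Following Bauschke, Lucet and Wang [4], an *intrinsic method*, or just a *method*, is a map $m\colon\mathcal A\to\Gamma$ such that $m_A$ is always an antiderivative of $A$. It is *primal-dual symmetric* if $m_{A^{-1}}=m_A^*$. Such methods were constructed in [4] in answer to a question of Rockafellar. The aim stated there is to store convex functions as finite graphs in a numerically stable way, but stability itself is not analyzed. Since stored data are rounded or measured, the following question is basic.

> *Is there a method whose output changes little when the graph is moved a little, regardless of how many points the graph contains?*

To make this precise, let $\mathcal A_1$ consist of those $A\in\mathcal A$ with $\operatorname{gra}A\subseteq\mathbb B\times\mathbb B$. Let $\operatorname{dist}(A,B)$ be the Hausdorff distance between the graphs for the norm $\max\{\|x\|,\|x^*\|\}$. The *modulus* $\omega_m(\delta)$ of a method $m$ is the least $\omega\in[0,+\infty]$ such that

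$$A,B\in\mathcal A_1,\quad\operatorname{dist}(A,B)\le\delta\quad\Rightarrow\quad m_A\le m_B+\omega\ \text{ on }\mathbb B.\tag{2}$$

We call $m$ *stable* if $\omega_m(\delta)\to0$ as $\delta\to0$. Set

$$\lambda(\delta):=\frac1{\log^2(2+1/\delta)},\qquad\Omega_d(\delta):=\begin{cases}\delta,&d=1;\\ \lambda(\delta),&d=2;\\ 1,&d\ge3.\end{cases}\tag{3}$$

Our main result provides absolute constants $c,C>0$ and a primal-dual symmetric method $\mathfrak m$ such that, for every method $m$ and every $\delta\in\left]0,1\right]$,

$$\omega_m(\delta)\ge c\,\Omega_d(\delta)\qquad\text{and}\qquad\omega_{\mathfrak m}(\delta)\le C\,\Omega_d(\delta).\tag{4}$$

Thus stable methods exist exactly when $d\le2$. The method $\mathfrak m$ is the one in [4, Example 4.19], so primal-dual symmetry costs at most a constant factor.

The same ideas apply to optimal transport, where Kantorovich potentials for the quadratic cost are antiderivatives of the support of an optimal plan. Hölder estimates for the potentials are known when one marginal has a well-behaved density on a convex domain [6] or a John domain [11], and they fail on some other domains [11]. Ford [9] bounds the diameter of the set of potentials when one support is close to a sufficiently regular connected set. Our estimate concerns planar sources and the stronger distance $W_\infty$. In return, it assumes nothing about the marginals beyond bounded support, and the potentials need not be unique. In particular, it covers assignment problems uniformly in their size. We know of no earlier estimate of this kind, nor of a modulus for antiderivatives that is uniform in the number of points.

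The threshold $d=2$ is related to Sard's theorem. The Moreau envelopes of two antiderivatives differ by a function with Lipschitz gradient that is critical on the data. Sard's theorem holds for such functions in the plane (Bates [3]; see also [5, 14]) and fails in $\mathbb R^3$ (Whitney [17]). Fathi, Figalli and Rifford [8] exploited the same phenomenon for Hamilton–Jacobi equations. The planar Sard theorems are qualitative, and Yomdin's estimates for near-critical values [18] give no decay at this borderline smoothness; we use none of them. Our negative result for $d\ge3$ is a short deduction from Whitney's example. Most of the work concerns the plane.

The paper is organized as follows. Section 2 contains a packing inequality (Theorem 2.1). In Section 3, we use it to shorten the chains in Rockafellar's construction, which yields a uniform convergence rate for Fitzpatrick functions (Theorem 3.5). Section 4 constructs the operators needed for the lower bounds. The main result (Theorem 5.3) is proved in Section 5, together with sharp rates for proximal mappings and Fitzpatrick functions (Corollaries 5.4 and 5.5). Section 6 treats Kantorovich potentials (Theorems 6.2 and 6.4).

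We write $f^*$ for the Fenchel conjugate, $\|f\|_S:=\sup_S|f|$, and $|S|$ for Lebesgue measure. The letters $c,C$ denote positive absolute constants that may change from line to line. The function $\lambda$ is increasing. On $\left]0,1\right]$ we have $\sqrt t\le C\lambda(t)$, and $\lambda(Kt^\alpha)$ is comparable to $\lambda(t)$ for fixed $K,\alpha>0$.

## 2 A packing inequality in the plane

Points satisfying (5) below have mutual distances at least $1$, so an area count gives a diameter of order at least $\sqrt N$. The additional logarithm is the source of all our planar upper bounds.

**Theorem 2.1 (packing)** *Let $N\ge2$ and suppose that $z_0,\dots,z_N\in\mathbb R^2$ satisfy*

$$(\forall i,j)\quad\|z_i-z_j\|^2\ge|i-j|.\tag{5}$$

*Then the diameter $D$ of $\{z_0,\dots,z_N\}$ is at least $c\sqrt N\log N$.*

*Proof.* Set $\rho(z):=\min_i\|z-z_i\|$ and $\varphi(z):=\min_i\big(i+2\|z-z_i\|^2\big)$. Since $j-i\le\|z_i-z_j\|^2\le2\|z-z_i\|^2+2\|z-z_j\|^2$, we have

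$$(\forall j)(\forall z)\quad|\varphi(z)-j|\le2\|z-z_j\|^2.\tag{6}$$

Let $i$ attain $\varphi(z)$, let $j$ attain $\rho=\rho(z)$, and put $s:=\|z-z_i\|$. Then $2s^2\le j-i+2\rho^2\le(s+\rho)^2+2\rho^2$, so $s\le3\rho$. As $\varphi$ is a minimum of finitely many smooth functions, it is locally Lipschitz and

$$\|\nabla\varphi\|\le12\rho\quad\text{almost everywhere.}\tag{7}$$

Put $r_k:=2^k$, and let $K$ be the largest integer with $r_K^2\le N$. For $0\le k\le K$, define

$$U(t,r):=\{\rho\le r,\ |\varphi-t|\le r^2\},\qquad V_k:=\inf_{t\in[0,N]}\frac{|U(t,r_k)|}{r_k^2}.\tag{8}$$

By (6), $U(t,1)$ contains the disc of radius $\frac12$ about $z_j$, where $j$ is an integer nearest to $t$. Hence $V_0\ge\pi/4$.

Let $\chi(s):=\min\{1,\max\{2-s,0\}\}$ and $u:=\chi(\rho/r)\,\chi(|\varphi-t|/r^2)$. The function $u$ is Lipschitz, has compact support, and equals $1$ on $U(t,r)$. The gradient of its first factor has norm at most $1/r$ and vanishes where $\rho<r$. Together with (7), this gives $\|\nabla u\|\le13\rho/r^2$ almost everywhere. The planar Sobolev inequality $\|u\|_{L^2}\le\|\nabla u\|_{L^1}$ (see [7]) now yields

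$$|U(t,r)|^{1/2}\le\frac{13}{r^2}\int_{\{\rho\le2r,\ |\varphi-t|\le2r^2\}}\rho.\tag{9}$$

Fix $1\le k\le K$ and $t_0\in[0,N]$. The interval $J:=[t_0-r_k^2/2,\,t_0+r_k^2/2]\cap[0,N]$ has length at least $r_k^2/2$. If $j<k$ and $t\in J$, then the domain of integration in (9), with $r=r_j$, lies in $U(t_0,r_k)$. Moreover, each $z$ belongs to this domain only for $t$ in a set of length at most $4r_j^2$. Integrating (9) over $J$, we obtain

$$\frac{r_k^2}2\sqrt{V_j}\le52\int_{U(t_0,r_k)\cap\{\rho\le2r_j\}}\frac\rho{r_j}.\tag{10}$$

At every point, the sum of $\rho/r_j$ over those $j$ with $\rho\le2r_j$ is at most $4$. Summing (10) over $j<k$ therefore gives

$$V_k\ge\frac1{416}\sum_{j=0}^{k-1}\sqrt{V_j}.\tag{11}$$

Set $\beta:=1/1664$. We claim that $\sqrt{V_k}\ge\beta(k+1)$. This holds for $k=0$, and if it holds below $k\ge1$, then (11) gives $V_k\ge\beta k(k+1)/832\ge\beta^2(k+1)^2$.

Finally, $r_K\le\sqrt N\le D$, so $U(0,r_K)$ lies in a disc of radius $2D$. Hence $4\pi D^2\ge V_Kr_K^2\ge\beta^2(K+1)^2N/4$, and $K+1>\log_4N$. ■

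**Corollary 2.2** *Let $\varepsilon\in\left]0,1\right]$ and let $z_0,\dots,z_N\in2\mathbb B\subset\mathbb R^2$ satisfy $\|z_i-z_j\|^2\ge\varepsilon|i-j|$ for all $i,j$. Then $\varepsilon(N+1)\le C\lambda(\varepsilon)$.*

*Proof.* If $N\le\varepsilon^{-1/2}$, then $\varepsilon(N+1)\le2\sqrt\varepsilon$. Otherwise $N\ge2$ and $N^3\ge2+1/\varepsilon$. Theorem 2.1, applied to the points $z_i/\sqrt\varepsilon$, then gives $\varepsilon N\le C/\log^2N\le C\lambda(\varepsilon)$. ■

## 3 Fitzpatrick functions of high order

A *chain* in $A$ is a finite sequence $\sigma=\big((a_i,a_i^*)\big)_{i=1}^m$ in $\operatorname{gra}A$. It has $m-1$ *steps*, and its *value* is $S(\sigma):=\sum_{i=1}^{m-1}\langle a_{i+1}-a_i,a_i^*\rangle$.

**Definition 3.1** [1] *For $n\ge2$, the Fitzpatrick function of $A$ of order $n$ is*

$$F_{A,n}(x,x^*):=\sup_\sigma\ S(\sigma)+\langle x-a_m,a_m^*\rangle+\langle a_1,x^*\rangle,\tag{12}$$

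*where $\sigma$ ranges over the chains with $m\le n-1$ points. We set $F_{A,\infty}:=\sup_nF_{A,n}$ and $M_A:=F_{A,\infty}(\cdot,0)$.*

Because points may be repeated, requiring $m=n-1$ gives the same function. Taking $x^*=0$ and all chains with $a_1=a$ gives *Rockafellar's antiderivative* $R_{A,a}$.

**Fact 3.2** [4, Fact 3.4, Theorem 3.14, and Corollaries 3.16 and 3.18] *Let $A\in\mathcal A$ and $a\in\operatorname{dom}A$.*

(i) *$R_{A,a}$ and $M_A=\max_{b\in\operatorname{dom}A}R_{A,b}$ are antiderivatives of $A$ with full domain, and $R_{A,a}(a)=0$.*

(ii) *If $d=1$ and $x\ge a$, then $R_{A,a}(x)=\int_a^xl_A(t)\,dt$, where $l_A(t):=\max\{y\mid(s,y)\in\operatorname{gra}A,\ s\le t\}$.*

If $A\in\mathcal A_1$, then $R_{A,a}$ and $M_A$ are $1$-Lipschitz, being suprema of affine functions with slopes in $\mathbb B$.

**Proposition 3.3** *Let $A,B\in\mathcal A_1$ with $\operatorname{dist}(A,B)\le\delta$. Then for all $n\ge2$ and $x\in X$,*

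$$|F_{A,n}(x,0)-F_{B,n}(x,0)|\le(4n+\|x\|)\delta.\tag{13}$$

*Proof.* Replace each point of a chain in $A$ by a point of $\operatorname{gra}B$ within distance $\delta$. Each step changes the value by at most $4\delta$, and $\langle x-a_m,a_m^*\rangle$ changes by at most $(\|x\|+2)\delta$. Now exchange $A$ and $B$. ■

The bound (13) deteriorates with $n$. The next result shows that, in the plane, long chains can be avoided.

**Proposition 3.4 (thinning)** *Suppose that $d=2$. Let $A$ be cyclically monotone with $\operatorname{gra}A\subseteq\mathbb B\times\mathbb B$, and let $\varepsilon\in\left]0,1\right]$. Every chain $\sigma$ in $A$ has a subchain $\sigma'$ with the same endpoints, with at most $1+4/\varepsilon$ steps, and with $S(\sigma')\ge S(\sigma)-C\lambda(\varepsilon)$.*

*Proof.* We may assume that $m\ge2$. Put $z_i:=a_i+a_i^*\in2\mathbb B$, and let $S_{ij}$ be the value of the part of $\sigma$ from index $i$ to index $j$. By (1), $S_{ij}\le\langle a_j-a_i,a_j^*\rangle$ for $i<j$. Thus

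$$S_{ij}-\langle a_j-a_i,a_i^*\rangle\le\langle a_j-a_i,a_j^*-a_i^*\rangle\le\tfrac14\|z_j-z_i\|^2\le4.\tag{14}$$

Let $P_j$ be the maximum of $S(\tau)-\varepsilon\cdot(\text{number of steps of }\tau)$ over all subchains $\tau$ from index $1$ to index $j$. Set $E_j:=S_{1j}-P_j$, so that $E_1=0$. Appending one step to a subchain shows that $P_j\ge P_i+\langle a_j-a_i,a_i^*\rangle-\varepsilon$ for $i<j$. Hence

$$E_{j+1}\le E_j+\varepsilon\qquad\text{and}\qquad E_j\le E_i+\tfrac14\|z_j-z_i\|^2+\varepsilon\quad(i<j).\tag{15}$$

We claim that $E_m\le C\lambda(\varepsilon)$. Assume that $E_m\ge0$ and put $N:=\lfloor E_m/(3\varepsilon)\rfloor$. For $0\le k\le N$, let $j_k$ be the first index with $E_{j_k}\ge3k\varepsilon$. The first inequality in (15) gives $E_{j_k}<(3k+1)\varepsilon$, so the indices $j_k$ increase strictly. The second gives, for $k<l$,

$$\tfrac14\|z_{j_l}-z_{j_k}\|^2\ge3(l-k)\varepsilon-2\varepsilon\ge(l-k)\varepsilon.$$

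By Corollary 2.2, $E_m<3\varepsilon(N+1)\le C\lambda(\varepsilon)$, as claimed.

Let $\sigma'$ attain $P_m$, with $s$ steps. Then $S(\sigma')\ge P_m=S(\sigma)-E_m$. Comparison with the one-step subchain gives $S(\sigma')-\varepsilon s\ge\langle a_m-a_1,a_1^*\rangle-\varepsilon$. Applying (14) to $\sigma'$, we conclude that $\varepsilon(s-1)\le4$. ■

**Theorem 3.5** *Suppose that $d=2$. Let $A$ be cyclically monotone with nonempty, possibly infinite, graph in $\mathbb B\times\mathbb B$. Then for every $n\ge3$,*

$$0\le F_{A,\infty}-F_{A,n}\le\frac C{\log^2n}\quad\text{on }X\times X.\tag{16}$$

*Proof.* The last two terms in (12) depend only on the endpoints of the chain. For $n\ge7$, apply Proposition 3.4 with $\varepsilon=4/(n-3)$. For $3\le n<7$, replace the chain by a single step and use (14). ■

**Corollary 3.6** *Let $d\ge1$, let $\delta\in\left]0,1\right]$, and let $A,B\in\mathcal A_1$ with $\operatorname{dist}(A,B)\le\delta$. Then $\|M_A-M_B\|_{5\mathbb B}\le C\,\Omega_d(\delta)$.*

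*Proof.* If $d\ge3$, use the bound $\|M_A\|_{5\mathbb B}\le6$, which follows from Fact 3.2(i). If $d=2$, combine (13) and (16) with $n=\lceil\delta^{-1/2}\rceil+2$.

Let $d=1$. Take $a\in\operatorname{dom}A$ and $b\in\operatorname{dom}B$ with $|a-b|\le\delta$. For $t\ge a$ we have $t+\delta\ge b$ and $l_B(t+\delta)\ge l_A(t)-\delta$. For $x\ge a$, Fact 3.2(ii) therefore gives

$$R_{B,b}(x+\delta)-R_{B,b}(a+\delta)\ge R_{A,a}(x)-(x-a)\delta.$$

Since $R_{B,b}$ is $1$-Lipschitz and vanishes at $b$, we get $R_{B,b}(x)\ge R_{A,a}(x)-(|x-a|+3)\delta$. The case $x\le a$ follows by reflecting both graphs through the origin. Hence $M_B\ge M_A-9\delta$ on $5\mathbb B$, and the roles of $A$ and $B$ can be exchanged. ■

## 4 Whitney curves

We now construct nearby operators whose antiderivatives are all far apart.

**Definition 4.1** *Let $\delta\in\left]0,1\right]$. A $\delta$-Whitney curve is a triple $(\gamma,w,h)$ in which $\gamma\colon[0,1]\to\frac12\mathbb B$ is Lipschitz, $w\colon[0,1]\to\frac\delta2\mathbb B$ is continuous with $w(0)=w(1)=0$, and $h\colon[0,1]\to\mathbb R$ satisfies*

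$$(\forall s,t)\quad\big|h(t)-h(s)-\langle\gamma(t)-\gamma(s),w(s)\rangle\big|\le\tfrac12\|\gamma(t)-\gamma(s)\|^2.\tag{17}$$

*Its height is $T:=h(1)-h(0)$.*

**Proposition 4.2 (rigidity)** *Let $(\gamma,w,h)$ be a $\delta$-Whitney curve, and let $L$ be a Lipschitz constant of $\gamma$. Put $G_n:=\{0,\frac1n,\dots,1\}$ and*

$$\operatorname{gra}A_n:=\{(\gamma(s),\gamma(s)+w(s))\mid s\in G_n\},\qquad\operatorname{gra}B_n:=\{(\gamma(s),\gamma(s))\mid s\in G_n\}.$$

*Then $A_n,B_n\in\mathcal A_1$ and $\operatorname{dist}(A_n,B_n)\le\delta$. If $f$ and $g$ are any antiderivatives of $A_n$ and $B_n$, respectively, then for all $s,t\in G_n$,*

$$\big|(f-g)(\gamma(t))-(f-g)(\gamma(s))-\big(h(t)-h(s)\big)\big|\le2L^2/n.\tag{18}$$

*Proof.* Put $\Phi:=\frac12\|\gamma\|^2+h$. By (17), for all $s,t\in[0,1]$,

$$0\le\Phi(t)-\Phi(s)-\langle\gamma(t)-\gamma(s),\gamma(s)+w(s)\rangle\le\|\gamma(t)-\gamma(s)\|^2.\tag{19}$$

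Summing the left inequality around a cycle shows that $A_n$ is cyclically monotone. Next, set $\Psi:=f\circ\gamma-\Phi$ on $G_n$. The right inequality and the subgradient inequality give $\Psi(t)-\Psi(s)\ge-\|\gamma(t)-\gamma(s)\|^2$, and $s$ and $t$ may be exchanged. So $\Psi$ changes by at most $L^2/n^2$ between neighboring points of $G_n$, and by at most $L^2/n$ overall. The same argument applies to $(\gamma,0,0)$, $B_n$, and $g$. Subtracting yields (18). The remaining assertions are clear. ■

**Fact 4.3 (Whitney)** [17] *There exist $\phi\in C^2(\mathbb R^3)$ and an arc $\Lambda\subset\mathbb R^3$ such that $\nabla\phi=0$ on $\Lambda$ while $\phi$ is not constant on $\Lambda$.*

**Example 4.4** There is an absolute constant $T>0$ such that, for all $d\ge3$ and $\delta\in\left]0,1\right]$, the space $\mathbb R^d$ contains a $\delta$-Whitney curve of height $T$.

*Proof.* It suffices to treat $d=3$. After rescaling, we may assume in Fact 4.3 that $\Lambda\subset\frac14\mathbb B$ and that $\|\nabla^2\phi\|\le1$ on $\mathbb B$. Choose $p,p'\in\Lambda$ with $T:=\phi(p')-\phi(p)>0$. The open $\delta/4$-neighborhood of $\Lambda$ is connected, so it contains a polygonal path $\gamma$ from $p$ to $p'$. Put $w:=\nabla\phi\circ\gamma$ and $h:=\phi\circ\gamma$. Then $\|w\|\le\delta/4$, and (17) is Taylor's formula. ■

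In the plane, we use a finite stage of Cesàro's version of the von Koch curve, with an angle that depends on $\delta$. For the use of fractal arcs in examples of Whitney type, see Norton [13].

**Theorem 4.5** *For every $\delta\in\left]0,1\right]$, the plane contains a $\delta$-Whitney curve of height $T\ge c\lambda(\delta)$ such that, in addition,*

$$w(\tfrac14)=w(\tfrac34)=0,\qquad h(\tfrac34)-h(\tfrac14)=\tfrac12T,\qquad\|\gamma(\tfrac34)-\gamma(\tfrac14)\|\le C\sqrt T.\tag{20}$$

*Proof.* Let $K\ge2$ be the least integer with $2^{-K/2}\le\delta$, so that $K\le C\log(2+1/\delta)$. Identify $\mathbb R^2$ with $\mathbb C$ and put

$$\eta:=\frac1{4K},\qquad\alpha:=\frac\pi4-\eta,\qquad r:=\frac1{2\cos\alpha},\qquad\zeta:=re^{\mathrm i\alpha}.$$

Then $r^2=1/(2+2\sin2\eta)$. Since $(1+\sin2\eta)^K\le e^{1/2}<2$, we have

$$2^{-j-1}\le r^{2j}\le2^{-j}\qquad(0\le j\le K).\tag{21}$$

*The curve.* Let $\Theta$ be the triangle with vertices $0,1,\zeta$; its base angles equal $\alpha$. The similarities $S_0(z):=\zeta\bar z$ and $S_1(z):=\zeta+\bar\zeta\bar z$ have ratio $r$. They map $\Theta$ onto its subtriangles with vertices $0,\zeta,r^2$ and $\zeta,1,1-r^2$. These subtriangles lie on opposite sides of the line $\operatorname{Re}z=\frac12$, and at $\zeta$ they are separated by a wedge of angle $\pi-4\alpha=4\eta$. Consequently,

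$$(\forall z\in S_0\Theta)(\forall z'\in S_1\Theta)\quad|z-z'|\ge\sin(2\eta)\big(|z-\zeta|+|z'-\zeta|\big).\tag{22}$$

Define $\gamma_k\colon[0,1]\to\Theta$ by $\gamma_0(t):=t$ and

$$\gamma_{k+1}(t):=\begin{cases}S_0\gamma_k(2t),&t\le\frac12;\\ S_1\gamma_k(2t-1),&t\ge\frac12.\end{cases}$$

Set $\gamma:=\gamma_K-\frac12$, which takes values in $\frac12\mathbb B$. On each closed dyadic interval of length $2^{-j}\ge2^{-K}$, the curve $\gamma$ is a copy of $\gamma_{K-j}$ scaled by $r^j$. In particular, $\gamma$ is affine on the dyadic intervals of length $2^{-K}$. We call these intervals *edges* and their endpoints *nodes*. By (21), $2^{K-1}\le|\gamma'|^2\le2^K$ on each edge.

*A lower bound for distances.* Put $q(u):=\min\{u,2^Ku^2\}$. We claim that

$$(\forall s,t)\quad|\gamma(t)-\gamma(s)|^2\ge\frac{\eta^2}{32}\,q(|t-s|).\tag{23}$$

If $s$ and $t$ share an edge, then the left side is at least $\frac12q(|t-s|)$.

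Next, let $t_0$ be an endpoint of a dyadic interval of length at least $2^{-K}$ that contains $t$. Then

$$|\gamma(t)-\gamma(t_0)|^2\ge\tfrac18q(|t-t_0|).\tag{24}$$

Indeed, either $t$ and $t_0$ share an edge, or $2^{-l-1}\le|t-t_0|\le2^{-l}$ for some $l<K$. In the latter case, $t$ lies in the far half of a dyadic interval of length $2^{-l}$ with endpoint $t_0$. Since $S_1\Theta$ is at distance at least $\frac12$ from $0$, and $S_0\Theta$ is at distance at least $\frac12$ from $1$, we get $|\gamma(t)-\gamma(t_0)|\ge r^l/2$. Now (21) gives (24).

If $s$ and $t$ share no edge, let $t_0$ be the midpoint of the smallest dyadic interval containing both. One of $|s-t_0|$ and $|t-t_0|$ is at least $|t-s|/2$. Thus (23) follows from (22), (24), and the inequalities $q(u/2)\ge q(u)/4$ and $\sin2\eta\ge\eta$.

*The functions $h$ and $w$.* Define

$$\tau(t):=t-\frac{\sin(2\pi2^Kt)}{2\pi2^K},\qquad v:=\frac{\tau'\gamma'}{|\gamma'|^2},$$

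with $v:=0$ at the nodes. We have $0\le\tau'\le2$ and $|\tau''|\le2\pi2^K$, and $\tau'$ vanishes at the nodes. So $v$ is continuous and $|v|\le3\cdot2^{-K/2}$.

Fix $s$ and $t$, and put

$$u:=|t-s|,\qquad\Delta:=\gamma(t)-\gamma(s),\qquad e:=|\tau(t)-\tau(s)-\langle\Delta,v(s)\rangle|.$$

If $s$ and $t$ share an edge, then $\langle\Delta,v(s)\rangle=\tau'(s)(t-s)$, and hence $e\le\pi2^Ku^2\le2\pi|\Delta|^2$. Otherwise a node lies between $s$ and $t$, so $\tau'\le2\pi\min\{1,2^Ku\}$ between them. This gives $|\tau(t)-\tau(s)|\le2\pi q(u)$ and

$$|v(s)|\le9\cdot2^{-K/2}\min\{1,2^Ku\}\le9\sqrt{q(u)}.$$

By (23), we obtain in both cases

$$e\le\big(64\pi\eta^{-2}+9\sqrt{32}\,\eta^{-1}\big)|\Delta|^2\le256\,\eta^{-2}|\Delta|^2.$$

Set $T:=\eta^2/512$, $h:=T\tau$, and $w:=Tv$. Then (17) holds, $|w|\le\delta/2$, and the height is $T\ge c\lambda(\delta)$. Finally, $\frac14$ and $\frac34$ are nodes, and $\gamma(\frac34)-\gamma(\frac14)=1-2r^2\le2\eta$. This proves (20). ■

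**Remark 4.6** Applying (23) to the $2^K+1$ nodes and rescaling shows that the order $\sqrt N\log N$ in Theorem 2.1 cannot be improved.

## 5 Stable and primal-dual symmetric methods

For $f\in\Gamma$, the *Moreau envelope* is $e_f(z):=\min_x\big(f(x)+\frac12\|z-x\|^2\big)$, and the minimizer is $\operatorname{Prox}(f)z$. We use the following classical facts [12]. The map $\operatorname{Prox}(f)$ is nonexpansive, $\nabla e_f=\operatorname{Id}-\operatorname{Prox}(f)$, and $e_f+e_{f^*}=\frac12\|\cdot\|^2$. Moreover, $x^*\in\partial f(x)$ if and only if $x=\operatorname{Prox}(f)(x+x^*)$.

The *proximal midpoint average* $\mathcal P(f_0,f_1)$ is the function in $\Gamma$ whose envelope is $\frac12e_{f_0}+\frac12e_{f_1}$. This is equivalent to [4, Definition 4.10].

**Fact 5.1** [4, Example 4.19] *The map $\mathfrak m\colon A\mapsto\mathcal P(M_A,M_{A^{-1}}^*)$ is a primal-dual symmetric method, and each $\mathfrak m_A$ has full domain.*

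**Proposition 5.2** *Let $A,B\in\mathcal A_1$. Then*

$$\|\mathfrak m_A-\mathfrak m_B\|_{\mathbb B}\le\|e_{\mathfrak m_A}-e_{\mathfrak m_B}\|_{4\mathbb B}\le\tfrac12\|M_A-M_B\|_{5\mathbb B}+\tfrac12\|M_{A^{-1}}-M_{B^{-1}}\|_{5\mathbb B}.\tag{25}$$

*Proof.* By definition,

$$e_{\mathfrak m_A}=\tfrac12e_{M_A}-\tfrac12e_{M_{A^{-1}}}+\tfrac14\|\cdot\|^2.\tag{26}$$

Since $M_A$ is $1$-Lipschitz, $\|z-\operatorname{Prox}(M_A)z\|\le1$ for every $z$. For $z\in4\mathbb B$, the minima defining $e_{M_A}(z)$ and $e_{M_B}(z)$ are therefore attained in $5\mathbb B$. The same holds for the inverses, and the second inequality in (25) follows.

Differentiating (26) gives $\|\operatorname{Prox}(\mathfrak m_A)z-z/2\|\le1$. Take $x\in\mathbb B$ and $x^*\in\partial\mathfrak m_A(x)$. Then $z:=x+x^*$ lies in $4\mathbb B$. Furthermore,

$$\mathfrak m_A(x)=e_{\mathfrak m_A}(z)-\tfrac12\|x^*\|^2\qquad\text{and}\qquad\mathfrak m_B(x)\ge e_{\mathfrak m_B}(z)-\tfrac12\|x^*\|^2.$$

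Subtracting, and then exchanging $A$ and $B$, proves the first inequality. ■

All ingredients for the main result are now in place.

**Theorem 5.3 (optimal stability)** *There are absolute constants $c,C>0$ such that the following hold for all $d\ge1$ and $\delta\in\left]0,1\right]$.*

(i) *Every method $m$, primal-dual symmetric or not, satisfies $\omega_m(\delta)\ge c\,\Omega_d(\delta)$.*

(ii) *The primal-dual symmetric method $\mathfrak m$ satisfies $\omega_{\mathfrak m}(\delta)\le C\,\Omega_d(\delta)$.*

*In particular, a stable method exists if and only if $d\le2$.*

*Proof.* (i): If $d=1$, take $\operatorname{gra}A=\{(\pm1,0)\}$ and $\operatorname{gra}B=\{(\pm1,\delta)\}$. Then $m_A(1)-m_A(-1)=0$ and $m_B(1)-m_B(-1)=2\delta$, so $\omega_m(\delta)\ge\delta$.

If $d\ge2$, then Example 4.4 and Theorem 4.5 supply a $\delta$-Whitney curve of height $T\ge c\,\Omega_d(\delta)$. Apply (18) with $f=m_{A_n}$, $g=m_{B_n}$, $s=0$, and $t=1$. We obtain $2\omega_m(\delta)\ge T-2L^2/n$. Let $n\to\infty$.

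(ii): Inversion preserves $\mathcal A_1$ and $\operatorname{dist}$. Combine Corollary 3.6 and Proposition 5.2. ■

The proof of (i) compares differences of function values, so adjusting additive constants does not help. By symmetry, (ii) also controls the conjugates $\mathfrak m_A^*$.

The next result measures the output through the maximal monotone extension $\partial m_A$, represented by its resolvent. Define

$$\omega_m'(\delta):=\sup\big\{\|\operatorname{Prox}(m_A)z-\operatorname{Prox}(m_B)z\|\ \big|\ z\in2\mathbb B,\ A,B\in\mathcal A_1,\ \operatorname{dist}(A,B)\le\delta\big\}.$$

**Corollary 5.4** *Let $d\ge2$ and $\delta\in\left]0,1\right]$. Then $\omega'_m(\delta)\ge c\sqrt{\Omega_d(\delta)}$ for every method $m$, and $\omega'_{\mathfrak m}(\delta)\le C\sqrt{\Omega_d(\delta)}$.*

*Proof.* For the upper bound, let $\operatorname{dist}(A,B)\le\delta$ and put $\psi:=e_{\mathfrak m_A}-e_{\mathfrak m_B}$. Its gradient $\operatorname{Prox}(\mathfrak m_B)-\operatorname{Prox}(\mathfrak m_A)$ is $2$-Lipschitz. Thus

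$$s\|\nabla\psi(z)\|\le2\|\psi\|_{4\mathbb B}+s^2\qquad(z\in2\mathbb B,\ 0<s\le1).$$

Take $s=\sqrt{\Omega_d(\delta)}$ and use (25) and Corollary 3.6.

For the lower bound, take the curves of Section 4, let $n$ be a multiple of $4$, and put $\psi:=e_{m_{A_n}}-e_{m_{B_n}}$. If $s\in G_n$ and $w(s)=0$, then $(\gamma(s),\gamma(s))$ lies in both graphs. Hence $\psi(2\gamma(s))=(m_{A_n}-m_{B_n})(\gamma(s))$.

When $d=2$, (18) and (20) show that $\psi$ changes by at least $T/2-2L^2/n$ along a segment in $\mathbb B$ of length at most $C\sqrt T$. When $d\ge3$, it changes by at least $T-2L^2/n$ between $2\gamma(0)$ and $2\gamma(1)$. Apply the mean value theorem and let $n\to\infty$. ■

**Corollary 5.5** *For $n\ge3$, let $\kappa_n$ be the supremum of $F_{A,\infty}-F_{A,n}$ over $X\times X$ and over $A\in\mathcal A_1$. If $d=2$, then $c/\log^2n\le\kappa_n\le C/\log^2n$. If $d\ge3$, then $c\le\kappa_n\le4$.*

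*Proof.* The upper bounds follow from (16) and (14). By (13), the method $A\mapsto M_A$ has modulus at most $\kappa_n+5n\delta$. Theorem 5.3(i) then yields $\kappa_n\ge c\,\Omega_d(\delta)-5n\delta$. For $d\ge3$, let $\delta\to0$. For $d=2$, the choice $\delta=n^{-2}$ settles all large $n$, and the remaining $n$ follow because $\kappa_n$ is nonincreasing. ■

**Remark 5.6** If $\operatorname{gra}A$ has at most $n$ points, then $F_{A,\infty}=F_{A,n+1}$ by [4, Theorem 2.16]. So (13) and (25) show that $\mathfrak m$ is Lipschitz with constant $4n+9$ on such operators in $\mathcal A_1$, in every dimension. What fails for $d\ge3$ is any estimate that is uniform in $n$.

## 6 Kantorovich potentials

Let $Y$ be a compact metric space, and let $b\colon\mathbb B\times Y\to\mathbb R$ be $1$-Lipschitz in each variable. We assume that for every $(x,y)$ there is $p\in\mathbb B$ with

$$(\forall x'\in\mathbb B)\quad b(x',y)\ge b(x,y)+\langle x'-x,p\rangle-\tfrac12\|x'-x\|^2.\tag{27}$$

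The quadratic cost corresponds to $Y=\mathbb B$ and $b=\langle\cdot,\cdot\rangle$. More generally, $b$ may be a small negative multiple of any Lipschitz cost whose gradient in $x$ is Lipschitz in $x$, uniformly in $y$.

Let $\mu$ and $\nu$ be probability measures on $\mathbb B$ and $Y$. An *optimal plan* maximizes $\int b\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$. A pair $(u,v)$ of continuous functions is *feasible* if $u(x)+v(y)\ge b(x,y)$ everywhere. It is *optimal* if it minimizes $\int u\,d\mu+\int v\,d\nu$ among feasible pairs. Write

$$v^b(x):=\max_y\big(b(x,y)-v(y)\big),\qquad u^b(y):=\max_x\big(b(x,y)-u(x)\big).$$

The set $\mathcal K(\mu,\nu)$ of *Kantorovich potentials* consists of the optimal pairs with $u=v^b$ and $v=u^b$. Such functions are $1$-Lipschitz. Finally, $W_\infty(\mu,\mu')\le\delta$ means that some coupling of $\mu$ and $\mu'$ is supported on pairs at distance at most $\delta$.

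**Fact 6.1** (See [16, Theorems 4.1 and 5.10].) *Optimal plans exist, and $\mathcal K(\mu,\nu)\ne\varnothing$. A coupling $\pi$ and a feasible pair $(u,v)$ are both optimal if and only if $u(x)+v(y)=b(x,y)$ on $\operatorname{spt}\pi$. For $b=\langle\cdot,\cdot\rangle$, every coupling with cyclically monotone support is optimal.*

Moving the marginals may change the optimal plan completely, so the next result does not follow directly from Theorem 5.3.

**Theorem 6.2** *Suppose that $d=2$ and that $b$ is as above. Let $\delta\in\left]0,1\right]$, $W_\infty(\mu,\mu')\le\delta$, and $W_\infty(\nu,\nu')\le\delta$. For every $(u,v)\in\mathcal K(\mu,\nu)$, there exists $(u',v')\in\mathcal K(\mu',\nu')$ such that*

$$\|u-u'\|_{\mathbb B}\le C\lambda(\delta)\qquad\text{and}\qquad\|v-v'\|_Y\le C\lambda(\delta).$$

*Proof.* Fix any $(f,g)\in\mathcal K(\mu',\nu')$, and optimal plans $\pi$ for $(\mu,\nu)$ and $\pi'$ for $(\mu',\nu')$. The functions $h:=u-f$ and $k:=g-v$ are $2$-Lipschitz. By Fact 6.1, $h(x)\le k(y)$ on $\operatorname{spt}\pi$, whereas

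$$h(x)-k(y)=u(x)+v(y)-b(x,y)\ge0\quad\text{on }Z:=\operatorname{spt}\pi'.\tag{28}$$

Define $Z_0:=\{(x,y)\in Z\mid h(x)-k(y)\le4\delta\}$ and the compact sets

$$H:=\{h(x)\mid(x,y)\in Z_0\},\qquad S:=\bigcup_{(x,y)\in Z}[k(y),h(x)].$$

*Step 1: $S\subseteq H+[-4\delta,4\delta]$.* For every $t\in\mathbb R$,

$$\mu'\{h>t+4\delta\}\le\mu\{h>t+2\delta\}\le\nu\{k>t+2\delta\}\le\nu'\{k>t\}.$$

Regard the two outer terms as $\pi'$-measures and subtract the measure of the intersection of the two sets. This gives

$$\pi'\{k\le t,\ h>t+4\delta\}\le\pi'\{k>t,\ h\le t+4\delta\}.\tag{29}$$

Take $(x,y)\in Z$. If $(x,y)\in Z_0$, then $[k(y),h(x)]$ lies within $4\delta$ of $h(x)\in H$. Otherwise, let $k(y)<t<h(x)-4\delta$. The set on the left of (29) is then a neighborhood of $(x,y)$, so it has positive measure. Hence some point of $Z$ satisfies $t<k\le h\le t+4\delta$, and therefore $H$ meets $[t,t+4\delta]$. As $t$ varies, these intervals cover $\left]k(y),h(x)\right[$. Since $H$ is closed, the claim follows.

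*Step 2: $|S|\le C\lambda(\delta)$.* Take $(x,y)$ and $(x',y')$ in $Z_0$, with vectors $p$ and $p'$ as in (27). Feasibility, (27), and (28) give

$$\begin{aligned}f(x')-f(x)&\ge b(x',y)-b(x,y)\ge\langle x'-x,p\rangle-\tfrac12\|x'-x\|^2,\\ u(x')-u(x)&\le b(x',y')-b(x,y')+4\delta\le\langle x'-x,p'\rangle+\tfrac12\|x'-x\|^2+4\delta.\end{aligned}$$

Put $z:=x+p/2$ and $z':=x'+p'/2$, which lie in $2\mathbb B$. Subtracting, we find

$$h(x')-h(x)\le\langle x'-x,(x'+p')-(x+p)\rangle+4\delta\le\|z'-z\|^2+4\delta.$$

Let $t_0<\dots<t_N$ be a maximal subset of $H$ with gaps at least $5\delta$. The associated points satisfy $\|z_i-z_j\|^2\ge\delta|i-j|$, so $\delta(N+1)\le C\lambda(\delta)$ by Corollary 2.2. By Step 1, $S$ is covered by the intervals of radius $9\delta$ about the $t_i$. Thus $|S|\le C\lambda(\delta)$.

*Step 3: correction.* We use a standard truncation. The function $\theta(t):=t-|S\cap\left]-\infty,t\right]|$ is nondecreasing and $1$-Lipschitz. It is constant on each interval contained in $S$, and $|\theta(t)-t|\le|S|$. Set

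$$\tilde u:=f+\theta\circ h,\qquad\tilde v:=g-\theta\circ k.$$

Then $\|\tilde v-v\|_Y\le|S|$. Since $\theta(h)-\theta(k)\ge\min\{0,h-k\}$, we have

$$\tilde u(x)+\tilde v(y)\ge\min\{f(x)+g(y),\,u(x)+v(y)\}\ge b(x,y).$$

On $Z$ we have $\theta(h(x))=\theta(k(y))$, so $\tilde u(x)+\tilde v(y)=b(x,y)$ there. By Fact 6.1, $(\tilde u,\tilde v)$ is optimal for $(\mu',\nu')$.

Put $u':=\tilde v^{\,b}$ and $v':=(u')^b$. This pair is feasible, satisfies $u'=(v')^b$, and lies below $(\tilde u,\tilde v)$. It therefore belongs to $\mathcal K(\mu',\nu')$. The $b$-transforms are nonexpansive in the supremum norm, so $\|u'-u\|_{\mathbb B}\le|S|$ and $\|v'-v\|_Y\le|S|$. ■

**Corollary 6.3** *In Theorem 6.2, suppose also that $\operatorname{spt}\mu'$ is connected. Then for all $(u,v)\in\mathcal K(\mu,\nu)$ and all $(f,g)\in\mathcal K(\mu',\nu')$, the oscillation of $u-f$ on $\operatorname{spt}\mu'$ is at most $C\lambda(\delta)$.*

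*Proof.* The compact set $Z$ projects onto $\operatorname{spt}\mu'$. Hence $h(\operatorname{spt}\mu')$ is an interval contained in $S$, and Step 2 applies. ■

Both planar estimates are sharp, and neither has an analogue in higher dimensions.

**Theorem 6.4** *Let $d\ge2$, $Y=\mathbb B$, $b=\langle\cdot,\cdot\rangle$, and $\delta\in\left]0,1\right]$. There are probability measures $\mu,\nu$ on $\mathbb B$ with connected supports and $W_\infty(\mu,\nu)\le\delta$ such that, for all $(u,v)\in\mathcal K(\mu,\nu)$ and $(u',v')\in\mathcal K(\mu,\mu)$, the oscillation of $u-u'$ on $\operatorname{spt}\mu$ is at least $c\,\Omega_d(\delta)$.*

*Proof.* Take a $\delta$-Whitney curve of height $T\ge c\,\Omega_d(\delta)$. Let $\mu$ and $\nu$ be the images of Lebesgue measure on $[0,1]$ under $\gamma$ and $\gamma+w$. The image under $(\gamma,\gamma+w)$ has cyclically monotone support by (19), so it is an optimal plan. Likewise, the image under $(\gamma,\gamma)$ is optimal for $(\mu,\mu)$.

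The formulas $u=v^b$ and $u'=(v')^b$ define convex functions on all of $X$. By Fact 6.1, these are antiderivatives of $A_n$ and $B_n$, respectively, for every $n$. Letting $n\to\infty$ in (18) gives $(u-u')(\gamma(1))-(u-u')(\gamma(0))=T$. ■

Our last example shows that $W_\infty$ cannot be replaced in Theorem 6.2 by a Wasserstein distance of finite order.

**Example 6.5** Let $Y=\mathbb B$ and $b=\langle\cdot,\cdot\rangle$, and let $e$ be a unit vector. Let $\mu$ give mass $\frac12$ to each of $\pm e$, and let $\nu$ give mass $\frac12\pm\varepsilon$ to $\pm e$, where $0<\varepsilon<\frac12$. Every coupling of $\mu$ and $\nu$ charges both $(e,e)$ and $(-e,e)$. Hence $u(e)-u(-e)=2$ for every $(u,v)\in\mathcal K(\mu,\nu)$. On the other hand, $(\frac12\|\cdot\|^2,\frac12\|\cdot\|^2)\in\mathcal K(\mu,\mu)$, although $\nu\to\mu$ as $\varepsilon\to0$ in every Wasserstein distance of finite order.
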